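# The distance of tangle-free sets from convex position

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex polyhedron classifiers with a fixed inner label and arbitrarily many facets shatter exactly the finite sets in convex position. If the inner label is free, they shatter exactly the *tangle-free* sets. Takács proved that a planar tangle-free set in general position, unless it has six points, can be brought into convex position by deleting at most one point. We determine the corresponding number in every dimension $d\ge2$ for sets with sufficiently many inner points: it is exactly $d-1$. Unlike in the plane, a large total number of points is not enough. For infinitely many $d$ there are arbitrarily large tangle-free sets, with exponentially many (in $d$) inner points, that need at least $d$ deletions. No tangle-free set needs more than $d+2$.

## 1 Introduction

We follow the notation of Takács [1]. The families $\mathrm{MIN}(d,n)$ and $\mathrm{MAX}(d,n)$ consist of the classifiers

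$$\operatorname{sgn}\Big(\min_{1\le i\le n}(\mathbf w_i^T\mathbf x+b_i)\Big)\qquad\text{and}\qquad \operatorname{sgn}\Big(\max_{1\le i\le n}(\mathbf w_i^T\mathbf x+b_i)\Big)$$

on $\mathbb R^d$, with $\operatorname{sgn}(0)=1$. The convex region has label $+1$ in the first family and $-1$ in the second. Their union is $\mathrm{MINMAX}(d,n)$. We write $\mathrm{MIN}(d)$ and $\mathrm{MINMAX}(d)$ when $n$ is unrestricted. A family $\mathcal G$ *shatters* a finite set if it realizes all labelings of the set. For a domain $D\subseteq\mathbb R^d$, the Vapnik-Chervonenkis (VC) dimension $h_D(\mathcal G)$ is the supremum of the sizes of the shattered subsets of $D$.

A point of a finite set $P\subset\mathbb R^d$ is *inner* if it lies in the convex hull of the other points. The set is in *convex position* if it has no inner point. It is *tangled* if it has two disjoint subsets such that the convex hull of each contains a point of the other, and *tangle-free* otherwise. By the separation theorem, $\mathrm{MIN}(d)$ shatters exactly the sets in convex position, and $\mathrm{MINMAX}(d)$ shatters exactly the tangle-free sets. The benefit of the free label is therefore measured by

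$$\delta(P)=\min\{|Z| : P\setminus Z\text{ is in convex position}\}.$$

For a fixed inner label, the VC dimension of $n$-facet classifiers is $2n+1$ in the plane [2] and has order $dn\log n$ for $d\ge4$ [2, 3]. Its order for polytopes with a bounded number of vertices was recently found in [4]. For a free label, Assouad's bound on unions of classes [5] allows the dimension to double. Takács [1] showed that in the plane it only rises to $2n+2$ when $n\ge2$. His main step is a structure theorem: a planar tangle-free set $P$ in general position with $|P|\ne6$ has $\delta(P)\le1$. The proof is a case analysis on the convex hull.

How far from convex position can a tangle-free set be in $\mathbb R^d$? We know of no earlier result for $d\ge3$. Our main answer is the following.

**Theorem 1.** *Let $d\ge2$. If $P\subset\mathbb R^d$ is tangle-free and has at least $3(d+1)^{d+2}$ inner points, then*

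$$\delta(P)\le d-1.$$

*For every $d\ge 2$, equality holds for tangle-free sets in general position with arbitrarily many inner points.*

The planar theorem suggests that it should be enough to assume that $|P|$ is large. This is false, and even a subexponential threshold for the number of inner points would not suffice.

**Theorem 2.**

*(a) Let $d\ge2$. Every tangle-free $P\subset\mathbb R^d$ has $\delta(P)\le d+2$. If $|P|\ge(d+1)^2+2$, then at most $d$ points can be deleted so that the remaining set has at most one inner point. In particular, $\delta(P)\le d+1$ in this case.*

*(b) Let $d$ be sufficiently large, with $d-1$ a prime power. There are arbitrarily large tangle-free sets $P\subset\mathbb R^d$ in general position such that, whichever $d-1$ points are deleted, the remaining set has at least two inner points. In particular, $\delta(P)\ge d$.*

*(c) There is a constant $c>1$ such that, for infinitely many $d$, sets with the properties in (b) exist and have at least $c^d$ inner points.*

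Part (b) shows that the number $d$ in the second statement of (a) is optimal in those dimensions. We do not know whether $\delta(P)>d$ can occur for a tangle-free set.

For classifiers, the factor two is replaced by an additive term.

**Corollary 1.** *For $d\ge2$ and every $D\subseteq\mathbb R^d$,*

$$h_D(\mathrm{MINMAX}(d))\le h_D(\mathrm{MIN}(d))+d+2,$$

*and there are finite domains on which the difference is $d-1$. Moreover, if $\mathrm{MINMAX}(d,n)$ shatters a set $P$ that is not in convex position, then $\mathrm{MIN}(d,n)$ shatters a subset of $P$ with at least $|P|-d-2$ points.*

The proofs translate tangles into intersecting set systems. The combinatorial ideas come from Erdős and Lovász [6]. We use their layered construction, their branching argument, and random lines of a projective plane, in the form proved by Kahn [7]. The geometric work is to find out which of these structures a point set can carry.

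## 2 Concepts for the proofs

**Definition 1.** A *support* of $p\in P$ is a set $S\subseteq P\setminus\{p\}$ with $p\in\operatorname{conv}S$.

A point is inner if and only if it has a support. By Carathéodory's theorem, every support contains a support with at most $d+1$ elements.

**Lemma 1.** *$P$ is tangle-free if and only if supports of two different points always intersect.*

*Proof.* If $S$ and $T$ are disjoint supports of $p\ne q$, then $S\cup\{q\}$ and $T\cup\{p\}$ are disjoint and form a tangle. Conversely, the two subsets of a tangle are disjoint supports of two different points. □

We need the well-known form of Carathéodory's theorem in which one vertex is prescribed.

**Lemma 2.** *Let $S$ be finite, $p\in\operatorname{conv}S$ and $w\ne p$. If $S\cup\{w\}$ lies in a $k$-dimensional flat, then $p\in\operatorname{conv}(G\cup\{w\})$ for some $G\subseteq S$ with $|G|\le k$.*

*Proof.* Take the last point of $\operatorname{conv}S$ on the ray from $w$ through $p$. It lies in a face of $\operatorname{conv}S$ of dimension at most $k-1$, possibly $\operatorname{conv}S$ itself. Apply Carathéodory's theorem in this face. □

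In the constructions we move labeled points, which may coincide at first. We use three elementary facts.

- The relation $p\notin\operatorname{conv}S$ survives sufficiently small moves. Hence small moves create no new supports, and they preserve tangle-freeness.
- The relation $p\in\operatorname{int}\operatorname{conv}S$ survives sufficiently small moves.
- Let $F$ be an affine basis of a hyperplane, let $z$ be in the relative interior of $\operatorname{conv}F$, and let $W$ be a finite set strictly on one side of the hyperplane. After a sufficiently small move of $z$ to that side, $z\in\operatorname{int}\operatorname{conv}(F\cup\{w\})$ for every $w\in W$.

The last coordinate of a point is called its *height*.

## 3 The proof of Theorem 1

We begin with the construction. It follows the Erdős–Lovász family on layers of sizes $1,2,3,\dots$, whose members consist of one whole layer and one element of each later layer. Each new layer costs one dimension and one *spare* point.

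**Definition 2.** Let $P\subset\mathbb R^k$ have the set of inner points $I$, and put $V=P\setminus I$. For a set $B\subseteq V$ of spare points, the pair $(P,B)$ is *good* if the following hold.

1. $I$ is in convex position and $I\subset\operatorname{int}\operatorname{conv}V$.
2. Supports of two different points always have a common element outside $B$.
3. For every $Z\subseteq P$ with $|Z|\le k-2$, some point of $I\setminus Z$ lies in $\operatorname{int}\operatorname{conv}(V\setminus(Z\cup B))$.

To obtain a good pair in the plane, fix $m\ge1$. Take the point $(0,m^2)$ and the points $(i,-i^2)$ for the integers $-m\le i\le m+d-2$. Let $B$ consist of the $d-2$ points with $i>m$.

The tangents from $(0,m^2)$ touch the parabola at $i=\pm m$. Hence the inner points are the $2m-1$ points of the parabola with $|i|<m$. They lie inside the triangle with vertices $(0,m^2)$ and $(\pm m,-m^2)$. The points of the parabola are in convex position, so every support contains $(0,m^2)$. Thus the pair is good.

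**Lemma 3.** *If $(P,B)$ is good in $\mathbb R^k$, $k\ge2$, and $B\ne\emptyset$, then there is a good pair in $\mathbb R^{k+1}$ with one more inner point and one fewer spare point.*

*Proof.* Choose $b\in B$ and put $B'=B\setminus\{b\}$. Place $\mathbb R^k$ at height $0$ and choose a point $a$ at height $1$. The initial configuration consists of

- the points of $V$,
- the points $p'=(p+2a)/3$ for $p\in I$,
- a set $X$ of $k$ labeled points, all located at $a$,
- the point $z=(2b+a)/3$.

Let $\pi$ be the projection from $a$ to height $0$. Thus $\pi(v)=v$, $\pi(p')=p$ and $\pi(z)=b$. We keep this map on the labels when the points move. We claim:

$$\text{every support $S$ of $p'$ meets $X$, and $\pi(S\setminus X)$ is a support of $p$ in $P$.}\tag{1}$$

Outside $X$, the largest height is $2/3$. It is attained only by the points $q'$ with $q\in I$, and these are in convex position. So $S$ meets $X$. Furthermore, $\operatorname{conv}S$ lies in the pyramid with apex $a$ and base $\operatorname{conv}\pi(S\setminus X)$, so this base contains $p$. Finally, $p\notin\pi(S\setminus X)$ because $p'\notin S$. This proves (1).

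Comparing heights also shows that no point of $V$ has a support, and that the points $p'$ together with $z$ are in convex position. In addition,

$$W\subseteq V,\quad p\in\operatorname{int}\operatorname{conv}W,\quad x\in X\quad\Longrightarrow\quad p'\in\operatorname{int}\operatorname{conv}(W\cup\{x\}),\tag{2}$$

where the first interior is taken in $\mathbb R^k$. All these statements survive small moves.

Since $b$ is a vertex of $\operatorname{conv}P$, some affine function on $\mathbb R^k$ vanishes at $b$ and is positive on $P\setminus\{b\}$. Extend it affinely with value $0$ at $a$, and let $H$ be its zero hyperplane. The points of $X\cup\{b,z\}$ lie on $H$, and all other points lie strictly on the positive side.

First move the points of $X$ slightly within $H$, so that $X\cup\{b\}$ becomes an affine basis of $H$. At the same time move $z$ to $(2b+\bar x)/3$, where $\bar x$ is the centroid of $X$. Now $z$ is in the relative interior of the simplex $\operatorname{conv}(X\cup\{b\})$. Therefore every support of $z$ contains $X$, and no point of $X$ has a support.

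Next move $z$ to the positive side, by so little that no new support appears and

$$z\in\operatorname{int}\operatorname{conv}(X\cup\{b,w\})\qquad\text{for all }w\in V\setminus\{b\}.\tag{3}$$

Call the resulting set $P'$. Its inner points are exactly $z$ and the points $p'$, and condition 1 holds.

For condition 2, a support of $z$ and a support of $p'$ share an element of $X$. Now let $S$ and $T$ be supports of $p'\ne q'$. By (1), the sets $\pi(S\setminus X)$ and $\pi(T\setminus X)$ share a point $u\notin B$. Since $u\ne b$, it has only one preimage under $\pi$. This preimage lies in $S\cap T$ and outside $B'$.

For condition 3, let $Z\subseteq P'$ with $|Z|\le k-1$. There are two cases.

- Suppose that $Z$ avoids $X\cup\{b,z\}$. Condition 3 for $P$ gives $|V\setminus B|\ge k+1$, so there is $w\in V\setminus(B\cup Z)$. Since $b$ is no longer spare, (3) shows that $z$ is the required point.
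- Otherwise $Z_0=\pi(Z\setminus(X\cup\{b,z\}))$ has at most $k-2$ elements. So some $p\in I\setminus Z_0$ is interior to the convex hull of $W=V\setminus(Z_0\cup B)$. Both $p'$ and $W$ avoid $Z$. Since $|X|=k$, there is $x\in X\setminus Z$, and (2) shows that $p'$ is the required point. □

Apply Lemma 3 to the planar pair $d-2$ times, and perturb the result into general position. By Lemma 1 we obtain a tangle-free set in $\mathbb R^d$. It has at least $2m-1$ inner points, and $\delta\ge d-1$ by condition 3.

We turn to the upper bound. The branching argument of Erdős and Lovász will produce many supports with $d$ common elements. The following lemma shows that one of these elements can be dropped.

**Lemma 4.** *Let $p,w,p',w'$ be different points of $P\subset\mathbb R^d$, and let $|G|=d$. Suppose that $G\cup\{w\}$ is a support of $p$ and $G\cup\{w'\}$ is a support of $p'$. Then, for some $v\in G$, either $(G\setminus\{v\})\cup\{w,p'\}$ is a support of $p$, or $(G\setminus\{v\})\cup\{w',p\}$ is a support of $p'$.*

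*Proof.* By Lemma 2, $p$ lies in the convex hull of $p'$ and at most $d$ points of $G\cup\{w\}$. We are done unless these points form $G$. The same applies to $p'$, so we may assume

$$p\in\operatorname{conv}(G\cup\{p'\}),\qquad p'\in\operatorname{conv}(G\cup\{p\}).$$

Then neither point is a vertex of $\operatorname{conv}(G\cup\{p,p'\})$, so both lie in $\operatorname{conv}G$. This set has dimension at most $d-1$. By Lemma 2 again, $p$ lies in the convex hull of $p'$ and at most $d-1$ points of $G$. □

Let $P$ be tangle-free with at least $3(d+1)^{d+2}$ inner points, and suppose that $\delta(P)\ge d$. For each $K\subseteq P$ with $|K|\le d-1$, choose a point $r_K\in P\setminus K$ and a support $T_K\subseteq P\setminus K$ of it with $|T_K|\le d+1$. Put $E_K=T_K\cup\{r_K\}$.

Split the inner points into disjoint ordered pairs $(p,w)$, leaving out at most one point. By Lemma 2, each pair has a *base* $G$ such that $|G|\le d$ and $G\cup\{w\}$ is a support of $p$. Fix one base for each pair. If a pair avoids $E_K$, then its base meets $T_K$, by Lemma 1.

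We build sets $\emptyset=K_0\subset K_1\subset\dots\subset K_d$ with $|K_j|=j$. Let $M_j$ be the number of pairs whose base contains $K_j$. For $j<d$, at most $d+2$ of these pairs meet $E_{K_j}$, and the bases of the others meet $T_{K_j}$. Form $K_{j+1}$ by adding the element of $T_{K_j}$ that lies in the largest number of these bases. Then

$$M_{j+1}+2\ \ge\ \frac{M_j-d-2}{d+1}+2\ \ge\ \frac{M_j+2}{d+1}.$$

Since $M_0+2\ge\frac32(d+1)^{d+2}$, we get

$$M_d\ \ge\ \tfrac32(d+1)^2-2\ \ge\ d(d+2)+2.$$

All these pairs have the same base $G=K_d$. The sets $E_{G\setminus\{v\}}$, $v\in G$, contain at most $d(d+2)$ points in total. So two of the pairs, say $(p,w)$ and $(p',w')$, avoid all of them.

By Lemma 4 and symmetry, we may assume that $(G\setminus\{v\})\cup\{w,p'\}$ is a support of $p$ for some $v\in G$. It is disjoint from $T_{G\setminus\{v\}}$, which is a support of a point other than $p$. This contradicts Lemma 1 and completes the proof of Theorem 1. □

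## 4 The proof of Theorem 2

For (a), we may assume that $P$ has an inner point $p$. Let $S$ be a support of $p$ with $|S|\le d+1$. By Lemma 1, the set $P\setminus S$ has no inner point other than $p$. Hence $\delta(P)\le d+2$. If $|S|\le d$, the second statement follows as well.

Now let $|S|=d+1$ and $|P|\ge(d+1)^2+2$. There are more than $d(d+1)$ points $w$ outside $S\cup\{p\}$. By Lemma 2, each of them forms a support of $p$ together with one of the $d+1$ subsets of $S$ of size $d$. Some such subset $G$ works for at least $d+1$ points $w$. Counting the point of $S\setminus G$ too, $G\cup\{w\}$ is a support of $p$ for at least $d+2$ points $w$.

Suppose that $P\setminus G$ has an inner point $q\ne p$. Then $q$ has a support that avoids $G$ and has at most $d+1$ elements. This support is disjoint from one of the sets $G\cup\{w\}$, contrary to Lemma 1. This proves (a).

For (b) and (c) we place inner points just behind pairwise intersecting facets of a polytope. Consider a finite family of $k$-element sets, called *edges*. The elements of their union are the *vertices*.

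**Definition 3.** The family is *$k$-suitable* if the following hold.

1. Any two edges intersect.
2. Every set of at most $k-1$ vertices is disjoint from at least two edges.
3. The vertices can be placed in $\mathbb R^k$ so that each edge $e$ is an affine basis of a non-vertical hyperplane $H_e$, with all other vertices strictly above $H_e$.

**Lemma 5.** *Let $d\ge3$ and let $\mathcal A$ be $d$-suitable. Then there are arbitrarily large sets in $\mathbb R^d$ with the properties in (b) and with exactly $|\mathcal A|$ inner points.*

*Proof.* Place the vertices as in condition 3, and add the centroid $p_e$ of every edge $e$. Take an arbitrarily large set $W$ in convex position in a horizontal hyperplane, with $|W|\ge d$. Raise $W$ until it is higher than all vertices and above every $H_e$, and add it too.

The only points on $H_e$ are those of $e\cup\{p_e\}$, and all others are above it. Hence every support of $p_e$ contains $e$, and only the points $p_e$ have supports. Move each $p_e$ slightly upward, so that $p_e\in\operatorname{int}\operatorname{conv}(e\cup\{w\})$ for every $w\in W$. Then perturb the set into general position. It is tangle-free by condition 1 and Lemma 1.

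Let $Z$ be a set of $d-1$ of its points. Replace each $p_e\in Z$ by a vertex of $e$, ignore the points of $W$, and apply condition 2. We find two edges $e$ such that $Z$ avoids $e\cup\{p_e\}$. Since $Z$ also misses a point of $W$, both points $p_e$ remain inner after $Z$ is deleted. □

To find suitable families we use two published results.

- **Kahn [7].** There is a constant $A$ with the following property. Choose $m\ge Ak\log k$ lines uniformly at random from a projective plane of order $k-1$. The probability that some $k-1$ points meet all of them tends to $0$ as $k\to\infty$.
- **Rado [8].** Subspaces $L_1,\dots,L_k$ of a vector space have linearly independent representatives if, for every $j$, any $j$ of them span a space of dimension at least $j$.

**Lemma 6.** *A $k$-suitable family exists whenever $k$ is sufficiently large and $k-1$ is a prime power.*

*Proof.* Choose uniformly at random two disjoint sets of $m=\lceil Ak\log k\rceil$ lines in a projective plane of order $k-1$. The probability that a given point lies on at least $k/2$ chosen lines is at most

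$$2^k\left(\frac{2m}{k^2-k+1}\right)^{k/2}=o(k^{-2}).$$

Apply Kahn's theorem to each of the two sets. We obtain a family of $2m$ lines that satisfies conditions 1 and 2, and in which every vertex $x$ lies in $\Delta_x<k/2$ edges.

For condition 3 we adapt the polynomial argument that shows cyclic polytopes to be neighborly. Assign different real numbers $t_e$ to the edges. Let $L_x$ be the space of real polynomials of degree at most $k$ that vanish at $t_e$ for all $e\ni x$. Let $O_x$ consist of the members of $L_x$ that have a positive coefficient of $t^k$ and are positive at $t_e$ for all $e\not\ni x$.

The set $O_x$ is open in $L_x$. It is nonempty, since for small $\varepsilon>0$ it contains

$$g_x^2+\varepsilon\,t^{k-\Delta_x}g_x,\qquad\text{where } g_x=\prod_{e\ni x}(t-t_e).$$

Two different vertices $x,y$ of an edge $e$ share no other edge. Therefore

$$\dim(L_x+L_y)=(k+1-\Delta_x)+(k+1-\Delta_y)-(k+2-\Delta_x-\Delta_y)=k.$$

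By Rado's theorem, the spaces $L_x$, $x\in e$, have linearly independent representatives. So the choices $(f_x)\in\prod_xL_x$ for which the polynomials of some edge are dependent form a proper algebraic subset. Choose $(f_x)\in\prod_xO_x$ outside this subset, and scale each $f_x$ to be monic.

Identify the monic polynomials of degree $k$ with $\mathbb R^k$, taking the constant term as the height. Place $x$ at $f_x$. Then condition 3 holds with $H_e=\{f:f(t_e)=0\}$. □

Lemmas 5 and 6 prove (b). For (c) we use the classical composition of set systems. The family $\mathcal A[\mathcal B]$ has the edges

$$\{(x,y):x\in e,\ y\in f_x\},$$

where $e\in\mathcal A$ and an edge $f_x\in\mathcal B$ is chosen for each $x\in e$.

**Lemma 7.** *If $\mathcal A$ is $k$-suitable and $\mathcal B$ is $l$-suitable, then $\mathcal A[\mathcal B]$ is $kl$-suitable.*

*Proof.* Condition 1 is immediate. Let $Z$ have fewer than $kl$ elements. At most $k-1$ vertices $x$ are the first coordinate of $l$ or more elements of $Z$, so two edges $e\in\mathcal A$ avoid all such vertices. For either edge and each $x\in e$, we can choose $f_x$ with $\{x\}\times f_x$ disjoint from $Z$. This gives condition 2.

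For condition 3, write the position of $x$ as $(u_x,\alpha_x)$. Here $\alpha_x$ is the height, and the horizontal part $u_x\in\mathbb R^k$ is given in barycentric coordinates, which sum to $1$. Condition 3 for $\mathcal A$ says two things. The vectors $u_x$, $x\in e$, form a basis of $\mathbb R^k$. Also, some linear functional $\varphi_e$ satisfies $\varphi_e(u_x)\le\alpha_x$, with equality exactly for $x\in e$. Define $(v_y,\beta_y)$ and $\psi_f$ in the same way for $\mathcal B$.

Place $(x,y)$ at $(u_x\otimes v_y,\ \alpha_x+\varepsilon\beta_y)$. The coordinates of $u_x\otimes v_y$ sum to $1$, and the vectors belonging to an edge of $\mathcal A[\mathcal B]$ form a basis of $\mathbb R^k\otimes\mathbb R^l$. For the edge given by $e$ and $(f_x)$, consider

$$\Phi=\varphi_e\otimes\sigma+\varepsilon\sum_{x\in e}u_x^*\otimes\psi_{f_x},$$

where $\sigma$ is the coordinate sum and $(u_x^*)_{x\in e}$ is the dual basis.

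For $x\in e$ we have $\Phi(u_x\otimes v_y)=\alpha_x+\varepsilon\psi_{f_x}(v_y)$. This is at most the height of $(x,y)$, with equality exactly for $y\in f_x$. For $x\notin e$ the value is $\varphi_e(u_x)+O(\varepsilon)$, which is below the height when $\varepsilon>0$ is small. There are finitely many edges, so one $\varepsilon$ works for all of them. □

Fix one $l$-suitable family $\mathcal B$, and let $\mathcal A$ run through the families of Lemma 6. With $d=kl$, the family $\mathcal A[\mathcal B]$ is $d$-suitable and has $|\mathcal A||\mathcal B|^k\ge2^{d/l}$ edges. Lemma 5 gives (c) with $c=2^{1/l}$. □

## 5 The proof of Corollary 1

The inequality follows by applying Theorem 2(a) to the finite tangle-free subsets of $D$. If $D$ is itself finite and tangle-free, then the difference of the two dimensions is $\delta(D)$. So Theorem 1 gives domains with difference $d-1$.

Now let $\mathrm{MINMAX}(d,n)$ shatter a set $P$ with an inner point $p$. Take a support $S$ of $p$ with $|S|\le d+1$. Label $p$ by $+1$ and $S$ by $-1$. The negative region of a classifier in $\mathrm{MAX}(d,n)$ is convex, so no such classifier agrees with these labels. Every extension of the labels to $P$ is therefore realized in $\mathrm{MIN}(d,n)$, and this family shatters $P\setminus(S\cup\{p\})$. □

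*Remark.* The last statement fails for sets in convex position, already in $\mathbb R^3$. Take a simplicial 3-polytope with a large even number $v$ of vertices, all of degree at most $6$. Add a point just outside the centroid of each of its $2v-4$ facets. The resulting set $P$ is in convex position and has $2n$ points, where $n=3v/2-2$. It is shattered by $\mathrm{MINMAX}(3,n)$, because the points of the smaller class can be cut off one at a time.

Suppose that $\mathrm{MIN}(3,n)$ shatters a subset that misses $j$ points of $P$. At least $2v-4-6j$ added points remain together with the three vertices of their facets. The segment between two of them crosses the facet of each, so a halfspace containing both also contains a remaining original vertex. Label the added points by $-1$ and the original vertices by $+1$. This forces $n\ge2v-4-6j$, that is, $j\ge(n-4)/18$.
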